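\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Derivation of the Equilibria of\\ Binary Signaling Games with Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signaling games with evidence describe a sender whose lies may set off an imperfect detector. Pawlick, Colbert, and Zhu derived pooling and partially-separating equilibria of the binary game with opposed preferences, through a case analysis over two classes of detectors and five regimes of the prior. We give a shorter proof, valid whenever the true-positive rate $\beta$ exceeds the false-positive rate $\alpha$. It rests on three facts: 1) the two classes of detectors differ only by a relabeling, 2) every equilibrium is a saddle point of one weighted error probability, and 3) for each prior, a single receiver strategy decides which sender strategies occur in equilibrium. The argument corrects a misprint in the original sender formulas and shows that the middle regime has only one equilibrium when $\alpha+\beta\neq1$. It also gives the receiver's equilibrium utility in closed form, which proves two propositions that the original paper supported numerically.
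\end{abstract}

\section{Introduction}

Many lies leave traces. A disguised honeypot may show scripted activity, and a fake review may contain telltale wording. The target of the lie must decide how much weight to give an unreliable warning, while the liar adjusts her behavior to that decision.

\subsection{Equilibria of Leaky Deception}

Pawlick, Colbert, and Zhu \cite{pcz} study this interaction as a cheap-talk game \cite{cs} with a detector. A sender $S$ reports a private bit, the detector may raise an alarm, and a receiver $R$ guesses the bit. $R$ wants to be right, and $S$ wants him to be wrong.

Their main result, Theorems 1--3 of \cite{pcz}, describes the equilibria as the prior varies.\footnote{Statement numbers, and our comments on the statements, refer to the arXiv text of \cite{pcz}.} Suppose that the detector's two error rates differ. If one type is overwhelmingly likely, then $S$ can pool on either message. If it is moderately likely, then she can pool on only one message, which depends on the detector. If the types are nearly balanced, then pooling is impossible, and there is an explicit equilibrium in which both players randomize.

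\subsection{From Case Analysis to a Saddle Point}

The proof in \cite{pcz} tabulates $R$'s replies to pooling, goes through his possible responses off the equilibrium path, and solves four linear systems. We replace these steps with one test. For each prior, we write down a receiver strategy that leaves $S$ indifferent between her messages. A sender strategy then occurs in equilibrium \emph{if and only if} this receiver strategy is a best reply to it. That condition is checked by comparing the share of lies in each message with two thresholds.

\subsection{Contributions}

For detectors with $\alpha<\beta$, we obtain the following.
\begin{enumerate}
\item We prove Theorems 1--3 of \cite{pcz} directly from the definition of equilibrium, invoking no outside theorem. The sender formulas are misprinted in \cite{pcz}, and we prove the corrected ones (Remark \ref{rem:misprint}).
\item The same proof covers mixed pooling strategies and mixed responses off the path. For $\alpha+\beta\neq1$, it shows that the Middle regime has no other equilibrium.
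\item We recover the truth-induction theorem of \cite{pcz} for the equilibria listed there. An example shows that it does not extend to all equilibria (Remark \ref{rem:heavy}).
\item We compute $R$'s utility in every equilibrium, and so prove Propositions 1--2 of \cite{pcz}.
\end{enumerate}

\subsection{Related Work}

Evidence was added to the signaling model by Pawlick and Zhu \cite{pz15}, who announced pure-strategy equilibria in \cite{pz17}. The regimes and the equilibria below are due to \cite{pcz}. They are restated in the chapter \cite{zhpz}, and we know of no proof other than the original one. Two ingredients of our argument already appear in \cite{pcz}. Remark 7 there describes the indifference conditions, and Corollary 2 observes that $R$'s equilibrium strategy makes his utility independent of $S$'s strategy. We turn that observation into the starting point of the proof.

Our tools are classical. Passing to a zero-sum game with the same best replies is in the spirit of Moulin and Vial \cite{mv} and of Morris and Ui \cite{mu}. Saddle points are well known to be interchangeable \cite{nash}. Equalizer rules and least favorable distributions come from minimax testing \cite{wald,huber}, surveyed in \cite{fzp}. Our sender strategy splits a prior into two prescribed posteriors, as in Aumann and Maschler \cite{am} and Kamenica and Gentzkow \cite{kg}. H\"orner and Onuchic \cite{ho} use a zero-sum structure and an equalizing rule in a different cheap-talk game. Lie detection has also been studied with partially aligned preferences \cite{balb} and with a sender who can commit \cite{em}.

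Section \ref{sec:model} sets up the game, and Section \ref{sec:eq} states the equilibrium results. Section \ref{sec:cs} draws their consequences, Section \ref{sec:case} checks a numerical example, and Section \ref{sec:disc} compares the two proofs. The main proof occupies Appendices \ref{ap:lem}--\ref{ap:main}.

\section{Model\label{sec:model}}

The model is that of \cite{pcz}. For $g\in[0,1]$, write $\bar g=1-g$.

\subsection{Types, Messages, Evidence, and Actions}

Nature draws a type $\theta\in\{0,1\}$ with probability $p(\theta)$. Knowing $\theta$, $S$ sends $m\in\{0,1\}$ with probability $\sigma(m\,|\,\theta)$. She is \emph{honest} if $m=\theta$ and \emph{lies} otherwise. The detector outputs $e\in\{0,1\}$ with probability $\lambda(e\,|\,\theta,m)$. An \emph{alarm}, $e=1$, has probability $\alpha$ after an honest message and probability $\beta$ after a lie. Having seen $(m,e)$, $R$ plays $a\in\{0,1\}$ with probability $\rho(a\,|\,m,e)$. He \emph{trusts} the message if $a=m$ and \emph{distrusts} it otherwise.

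As in \cite{pcz}, we analyze detectors with\footnote{If $\alpha=\beta$, then $e$ is independent of $(\theta,m)$. Any pooling strategy, paired with a constant action that is optimal under the prior, is then an equilibrium. Only the Dominant regimes below remain.}
\[
0\leq\alpha<\beta\leq1.
\]
The \emph{quality} of the detector is $J=\beta-\alpha$, and its \emph{aggressiveness} is $G=\alpha+\beta-1$. The detector is \emph{conservative} if $G<0$ and \emph{aggressive} if $G>0$. It has \emph{equal error rates} if $G=0$.

\subsection{Utility Functions}

The utilities $u^{S}(\theta,a)$ and $u^{R}(\theta,a)$ depend only on the type and the action. The players' preferences are opposed: for each $\theta$,
\[
u^{S}(\theta,\bar\theta)>u^{S}(\theta,\theta),\quad
\Delta_{\theta}\triangleq u^{R}(\theta,\theta)-u^{R}(\theta,\bar\theta)>0.
\]
We combine the prior and $R$'s stakes into weights that sum to one:
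\[
w_{\theta}=\frac{p(\theta)\Delta_{\theta}}{W},\qquad W=p(0)\Delta_{0}+p(1)\Delta_{1}.
\]

\subsection{Equilibrium Concept}

\begin{defn}
\label{def:pbne}(Perfect Bayesian Nash Equilibrium) The pair $(\sigma,\rho)$ is a PBNE if there are beliefs $\mu(\theta\,|\,m,e)$ such that:
\begin{enumerate}
\item each type of $S$ uses only messages that maximize her expected utility against $\rho$;
\item at each $(m,e)$, $R$ uses only actions that maximize his expected utility under $\mu(\cdot\,|\,m,e)$;
\item at each $(m,e)$ of positive probability, $\mu(\theta\,|\,m,e)$ is proportional to $p(\theta)\sigma(m\,|\,\theta)\lambda(e\,|\,\theta,m)$.
\end{enumerate}
\end{defn}

Pairs $(m,e)$ of probability zero are \emph{off the path}. A strategy $\sigma$ is \emph{pooling} if $\sigma(\cdot\,|\,0)=\sigma(\cdot\,|\,1)$. It \emph{pools on $m$} if both types send $m$ with probability one.

\section{Equilibrium Results\label{sec:eq}}

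Subsection \ref{sub:reg} defines the regimes and reduces the two classes of detectors to one. Subsection \ref{sub:opt} gives the test for equilibrium. Subsections \ref{sub:pool}--\ref{sub:part} state what the test yields.

\subsection{Prior Probability Regimes\label{sub:reg}}

Let $\eps$ be the larger and $\delta$ the smaller of the two numbers
\begin{equation}
\begin{aligned}
\frac{\alpha}{\alpha+\beta}&=\frac12\Bigl(1-\frac{J}{1+G}\Bigr),\\
\frac{\bar\beta}{\bar\alpha+\bar\beta}&=\frac12\Bigl(1-\frac{J}{1-G}\Bigr).
\end{aligned}\label{eq:thr}
\end{equation}
Thus $0\leq\delta\leq\eps<1/2$. When $G\geq0$, the first number is $\eps$ and the second is $\delta$.

Table \ref{tab:reg} expresses the five regimes of \cite{pcz} in these terms. For $j\in\{0,1\}$, the $j$-Dominant regime is $w_{\bar j}\leq\delta$, and the $j$-Heavy regime is $\delta<w_{\bar j}\leq\eps$. The Heavy regimes are empty when $G=0$.

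\begin{table}
\caption{\label{tab:reg}Prior Probability Regimes}
\centering
\begin{tabular}{|c|c|}
\hline
Regime & Condition\\
\hline\hline
Zero-Dominant & $w_{1}\leq\delta$\\ \hline
Zero-Heavy & $\delta<w_{1}\leq\eps$\\ \hline
Middle & $w_{0}>\eps$ and $w_{1}>\eps$\\ \hline
One-Heavy & $\delta<w_{0}\leq\eps$\\ \hline
One-Dominant & $w_{0}\leq\delta$\\ \hline
\end{tabular}
\end{table}

\begin{lem}
\label{lem:flip}Renaming $(m,e)$ as $(\bar m,\bar e)$ turns the game with rates $(\alpha,\beta)$ into the game with rates $(\bar\beta,\bar\alpha)$. It preserves PBNE and the regimes, and it replaces $G$ by $-G$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{ap:lem}.
\end{IEEEproof}

\subsection{Optimality Conditions\label{sub:opt}}

Define the weighted error probability
\[
L(\sigma,\rho)=\sum_{\theta}w_{\theta}\Pr(a\neq\theta\,|\,\theta).
\]
By a \emph{best reply} we mean a minimizer of $L(\sigma,\cdot)$ for $R$, and a maximizer of $L(\cdot,\rho)$ for $S$. Call $\rho$ an \emph{equalizer} if, for each type, the probability that $R$ errs is the same after both messages.

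\begin{lem}
\label{lem:saddle}(a) If an equalizer $\rho^{*}$ is a best reply to $\sigma$, then $(\sigma,\rho^{*})$ is a PBNE.

(b) If $(\sigma,\rho)$ and $(\sigma^{*},\rho^{*})$ are any two PBNE, then they have the same value of $L$, and $\sigma$ and $\rho^{*}$ are best replies to each other.
\end{lem}

To describe $R$'s best replies, define the \emph{weight} $t_{m}$ of message $m$ and its \emph{share of lies} $s_{m}$ by
\[
t_{m}=\sum_{\theta}w_{\theta}\sigma(m\,|\,\theta),\qquad
s_{m}=\frac{w_{\bar m}\,\sigma(m\,|\,\bar m)}{t_{m}}.
\]
The share is defined when $t_{m}>0$, in which case we say that $m$ is \emph{sent}. Note that $t_{0}+t_{1}=1$, and that
\begin{equation}
s_{m}=w_{\bar m}\quad\text{if $\sigma$ is pooling and $m$ is sent.}\label{eq:pool}
\end{equation}

\begin{lem}
\label{lem:thr}Let $G\geq0$. Use the threshold $\eps$ after an alarm, and the larger threshold $\bar\delta$ after no alarm. Then $\rho$ is a best reply to $\sigma$ if and only if, for every sent $m$ and every $e$, it trusts $m$ when $s_{m}$ is strictly below the threshold and distrusts $m$ when $s_{m}$ is strictly above it.
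\end{lem}
\begin{IEEEproof}
Lemmas \ref{lem:saddle}--\ref{lem:thr} are proved in Appendix \ref{ap:lem}.
\end{IEEEproof}

\begin{rem}
Lemma \ref{lem:saddle} is the test promised in the introduction. Suppose that an equalizer $\rho^{*}$ is a best reply to some sender strategy. Then a strategy $\sigma$ occurs in a PBNE if and only if $\rho^{*}$ is a best reply to $\sigma$.
\end{rem}

\subsection{Pooling PBNE\label{sub:pool}}

\begin{thm}
\label{thm:pool}(Pooling PBNE) Let $\alpha<\beta$ and $j\in\{0,1\}$.
\begin{enumerate}
\item In the $j$-Dominant regime, every pooling strategy occurs in a PBNE.
\item In the $j$-Heavy regime, exactly one pooling strategy occurs in a PBNE. It pools on $j$ if $G>0$, and on $\bar j$ if $G<0$.
\item In the Middle regime with $G\neq0$, no pooling strategy occurs in a PBNE.
\end{enumerate}
In the first two cases, the PBNE is completed by letting $R$ always play $j$, with Bayesian beliefs on the path and any beliefs off the path that satisfy
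\begin{equation}
\mu(j\,|\,m,e)\geq\frac{\Delta_{\bar j}}{\Delta_{0}+\Delta_{1}}.\label{eq:belief}
\end{equation}
If $w_{\bar j}<\eps$, then in every PBNE $R$ plays $j$ at all $(m,e)$ with $\lambda(e\,|\,j,m)>0$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:main}.
\end{IEEEproof}

\subsection{Partially-Separating PBNE\label{sub:part}}

Both weights are positive in the Middle regime, so we may put
\[
k=\frac{w_{1}}{w_{0}}=\frac{\Delta_{1}\,p(1)}{\Delta_{0}\,p(0)}.
\]

\begin{thm}
\label{thm:cons}(Conservative Detectors) Let $\alpha<\beta$ and $G\leq0$. In the Middle regime, the following strategies form a PBNE:
\begin{align*}
\sigma(1\,|\,0)&=\frac{\bar\alpha^{2}-\bar\alpha\bar\beta k}{\bar\alpha^{2}-\bar\beta^{2}}, &
\sigma(1\,|\,1)&=\frac{\bar\alpha\bar\beta/k-\bar\beta^{2}}{\bar\alpha^{2}-\bar\beta^{2}},\\
\rho(1\,|\,0,0)&=\frac{1-\alpha-\beta}{2-\alpha-\beta}, & \rho(1\,|\,0,1)&=1,\\
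\rho(1\,|\,1,0)&=\frac{1}{2-\alpha-\beta}, & \rho(1\,|\,1,1)&=0.
\end{align*}
If $G<0$, then this is the only PBNE, and Bayes' law determines all beliefs.
\end{thm}

\begin{thm}
\label{thm:aggr}(Aggressive Detectors) Let $\alpha<\beta$ and $G\geq0$. In the Middle regime, the following strategies form a PBNE:
\begin{align*}
\sigma(1\,|\,0)&=\frac{\alpha\beta k-\alpha^{2}}{\beta^{2}-\alpha^{2}}, &
\sigma(1\,|\,1)&=\frac{\beta^{2}-\alpha\beta/k}{\beta^{2}-\alpha^{2}},\\
\rho(1\,|\,0,0)&=0, & \rho(1\,|\,0,1)&=\frac{1}{\alpha+\beta},\\
\rho(1\,|\,1,0)&=1, & \rho(1\,|\,1,1)&=\frac{\alpha+\beta-1}{\alpha+\beta}.
\end{align*}
If $G>0$, then this is the only PBNE, and Bayes' law determines all beliefs.
\end{thm}
\begin{IEEEproof}
Theorems \ref{thm:cons}--\ref{thm:aggr} are proved together with Theorem \ref{thm:pool} in Appendix \ref{ap:main}.
\end{IEEEproof}

\begin{rem}
\label{rem:misprint}The sender formulas printed in Theorems 2--3 of \cite{pcz}, and repeated in \cite{zhpz}, are the ones above with $(\alpha,\beta)$ replaced by $(\bar\beta,\bar\alpha)$. As printed, they are not correct. For $\alpha=0.3$, $\beta=0.9$, and $k=1$, they give $s_{0}=s_{1}=1/8$, whereas $\eps=1/4$. By Lemma \ref{lem:thr}, $R$ would then trust after an alarm instead of randomizing. Relabeling gives a similar example for the conservative detector $(0.1,0.7)$.

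The discrepancy is only a misprint. Our formulas solve the sender's equations in Appendix C of \cite{pcz}, and they reproduce the numbers in its case study (Section \ref{sec:case}).
\end{rem}

\section{Comparative Statics\label{sec:cs}}

\subsection{Truth-Induction}

The \emph{truth-induction rate} of \cite{pcz} is the probability of an honest message, $\tau=\sum_{\theta}p(\theta)\sigma(\theta\,|\,\theta)$.

\begin{thm}
\label{thm:truth}(Truth-Induction Rates) Let $\alpha<\beta$ and $\Delta_{0}=\Delta_{1}$. In a Heavy regime, pooling PBNE have $\tau<1/2$ if $G<0$ and $\tau>1/2$ if $G>0$. In the Middle regime, the PBNE of Theorem \ref{thm:cons} (for $G\leq0$) has $\tau=\eps<1/2$, and the PBNE of Theorem \ref{thm:aggr} (for $G\geq0$) has $\tau=\bar\eps>1/2$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:cs}.
\end{IEEEproof}

\begin{rem}
\label{rem:heavy}These are the equilibria treated in the proof of Theorem 4 of \cite{pcz}. That theorem describes the Heavy regimes as having unique PBNE, but the sender's strategy there is unique only among pooling strategies. For example, take $\alpha=0.3$, $\beta=0.9$, $\Delta_{0}=\Delta_{1}$, and $p(1)=1/7$, which is Zero-Heavy. Let $\sigma(1\,|\,0)=1/2$ and $\sigma(1\,|\,1)=0$. Then $s_{0}=1/4=\eps$ and $s_{1}=1$. By Lemmas \ref{lem:saddle}--\ref{lem:thr}, $\sigma$ and the constant action $0$ form a PBNE. It has $\tau=3/7$, although the detector is aggressive.
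\end{rem}

\subsection{Equilibrium Utility}

$R$'s \emph{a priori} expected utility under $(\sigma,\rho)$ is
\begin{equation}
\tilde U^{R}=\sum_{\theta}p(\theta)u^{R}(\theta,\theta)-W\,L(\sigma,\rho).\label{eq:UR}
\end{equation}

\begin{cor}
\label{cor:value}Let $\alpha<\beta$. Every PBNE satisfies
\[
L=\min\Bigl\{w_{0},\;w_{1},\;\frac12\Bigl(1-\frac{J}{1+|G|}\Bigr)\Bigr\}.
\]
Hence, for every prior, $R$'s equilibrium utility is non-decreasing in $J$ at fixed $G$, and non-increasing in $|G|$ at fixed $J$.
\end{cor}
\begin{IEEEproof}
See Appendix \ref{ap:cs}.
\end{IEEEproof}

The two monotonicity statements are Propositions 1--2 of \cite{pcz}, which are offered there on numerical evidence.

\section{Case Study\label{sec:case}}

In the network-defense example of \cite{pcz}, $\theta=1$ is a honeypot, $\theta=0$ is a production system, and $R$ is an attacker. The parameters are $\alpha=0.3$, $\beta=0.9$, $\Delta_{0}=15$, and $\Delta_{1}=22$. Thus $\delta=1/8$ and $\eps=1/4$, and the regimes change at $p(1)\approx0.09$, $0.19$, $0.67$, and $0.83$.

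At $p(1)=0.28$, Theorem \ref{thm:aggr} gives $\sigma(1\,|\,0)\approx0.09$ and $\sigma(1\,|\,1)\approx0.47$. After an alarm, the attacker distrusts the system's appearance with probability $5/6$. All of these values agree with those reported in \cite{pcz}. The misprinted sender formulas would give about $0.06$ and $0.77$.

\section{Discussion\label{sec:disc}}

Each part of the original derivation has a shorter replacement. Lemma \ref{lem:flip} removes the separate treatment of conservative detectors. One chain of inequalities, in Lemma \ref{lem:saddle}, removes the enumeration of responses off the path. The sender's mixed strategy comes from one scalar equation, and its feasibility is the very definition of the Middle regime. The optimality of $R$'s pure actions, which \cite{pcz} leaves to a substitution, becomes the inequality $\eps<\bar\delta$. Finally, the absence of pooling in the Middle regime follows from the same equation that constructs the equilibrium.

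The argument uses the fact that each type of $S$ wants $R$ to err and pays nothing for her message. We make no claim about models with lying costs or partially aligned preferences.

\appendices

\section{Relabeling and Optimality Conditions\label{ap:lem}}

\begin{IEEEproof}[Proof of Lemma \ref{lem:flip}]
The renaming exchanges honest messages with lies, and alarms with non-alarms. So the new alarm has probability $\bar\beta$ after a new honest message and probability $\bar\alpha$ after a new lie. Utilities do not involve $m$ or $e$, so PBNE are preserved. The two numbers in (\ref{eq:thr}) are exchanged, and $\bar\beta+\bar\alpha-1=-G$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:saddle}]
The expected utility of type $\theta$ is a strictly increasing affine function of $\Pr(a\neq\theta\,|\,\theta)$. By (\ref{eq:UR}), $\rho$ minimizes $L(\sigma,\cdot)$ exactly when it maximizes $R$'s \emph{a priori} utility, that is, when it is optimal for the Bayesian belief at every $(m,e)$ of positive probability. In particular, the two strategies in a PBNE are best replies to each other.

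(a) Against an equalizer, both types of $S$ are indifferent between the messages. On the path, $\rho^{*}$ is optimal because it is a best reply. Off the path, the belief $\mu(0\,|\,m,e)=\Delta_{1}/(\Delta_{0}+\Delta_{1})$ makes both actions optimal.

(b) Applying the four best-reply properties in turn gives
\[
L(\sigma,\rho^{*})\leq L(\sigma^{*},\rho^{*})\leq L(\sigma^{*},\rho)\leq L(\sigma,\rho)\leq L(\sigma,\rho^{*}).
\]
So all of the terms are equal. Hence $L(\sigma,\rho^{*})$ equals both $L(\sigma,\rho)=\min L(\sigma,\cdot)$ and $L(\sigma^{*},\rho^{*})=\max L(\cdot,\rho^{*})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:thr}]
$L$ is a sum of separate contributions from the pairs $(m,e)$ with $m$ sent. Trust is an error against a liar, and distrust is an error against an honest sender. So the contribution from trusting, minus that from distrusting, is $t_{m}$ times
\begin{align*}
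\beta s_{m}-\alpha(1-s_{m})&=(\alpha+\beta)(s_{m}-\eps) &&\text{if }e=1,\\
\bar\beta s_{m}-\bar\alpha(1-s_{m})&=(\bar\alpha+\bar\beta)(s_{m}-\bar\delta) &&\text{if }e=0.
\end{align*}
The factors $\alpha+\beta$ and $\bar\alpha+\bar\beta$ are positive, and $\eps<1/2<\bar\delta$.
\end{IEEEproof}

\section{Derivation of the Equilibria\label{ap:main}}

We prove Theorems \ref{thm:pool}--\ref{thm:aggr}. By Lemma \ref{lem:flip}, it suffices to take $G\geq0$. Indeed, the renaming turns pooling on $j$ into pooling on $\bar j$. Likewise, Theorem \ref{thm:cons} is Theorem \ref{thm:aggr} for the rates $(\bar\beta,\bar\alpha)$, with $m$ and $e$ complemented.

\subsection{Dominant and Heavy Regimes}

Suppose that $w_{\bar j}\leq\eps$, and let $\rho^{*}$ always play $j$. This is an equalizer that trusts message $j$ and distrusts message $\bar j$. By Lemma \ref{lem:thr}, it is a best reply to $\sigma$ if and only if
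\[
s_{j}\leq\eps\ \text{ when $j$ is sent},\qquad s_{\bar j}\geq\bar\delta\ \text{ when $\bar j$ is sent}.
\]
For pooling $\sigma$, (\ref{eq:pool}) shows that the first inequality holds and that the second reads $w_{\bar j}\leq\delta$.

So the strategy $\sigma^{*}$ that pools on $j$ forms a PBNE with $\rho^{*}$, by Lemma \ref{lem:saddle}(a). Every other pooling strategy sends $\bar j$. It forms a PBNE with $\rho^{*}$ if $w_{\bar j}\leq\delta$, by Lemma \ref{lem:saddle}(a), and it occurs in no PBNE if $w_{\bar j}>\delta$, by Lemma \ref{lem:saddle}(b). Inequality (\ref{eq:belief}) says exactly that action $j$ is optimal under $\mu$. This proves parts 1 and 2 of Theorem \ref{thm:pool}, with the stated beliefs.

\subsection{Middle Regime}

Suppose that $w_{0},w_{1}>\eps$. Let $\rho^{*}$ trust when there is no alarm, and distrust with probability $1/(\alpha+\beta)$ after an alarm. This is the receiver strategy of Theorem \ref{thm:aggr}. It errs with probability $\alpha/(\alpha+\beta)=\eps$ against an honest sender, and with probability $1-\beta/(\alpha+\beta)=\eps$ against a liar. So it is an equalizer. By Lemma \ref{lem:thr}, it is a best reply to $\sigma$ if
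\begin{equation}
s_{m}=\eps\quad\text{for every sent }m.\label{eq:share}
\end{equation}
For $G>0$, condition (\ref{eq:share}) is also necessary, since $\rho^{*}$ then uses both actions after an alarm.

Exactly one strategy satisfies (\ref{eq:share}). The condition says that, for $m=0,1$,
\begin{equation}
w_{m}\sigma(m\,|\,m)=\bar\eps\,t_{m},\qquad w_{\bar m}\sigma(m\,|\,\bar m)=\eps\,t_{m}.\label{eq:split}
\end{equation}
The probabilities of type $m$ sum to one, so $w_{m}=\bar\eps\,t_{m}+\eps(1-t_{m})$. That is,
\[
t_{m}=\frac{w_{m}-\eps}{1-2\eps}=\frac{\beta w_{m}-\alpha w_{\bar m}}{\beta-\alpha}.
\]
Conversely, these two numbers are positive and sum to one, so (\ref{eq:split}) defines a strategy $\sigma^{*}$ that satisfies (\ref{eq:share}). Its entries $\sigma^{*}(1\,|\,0)=\eps t_{1}/w_{0}$ and $\sigma^{*}(1\,|\,1)=\bar\eps t_{1}/w_{1}$ are those of Theorem \ref{thm:aggr}.

By Lemma \ref{lem:saddle}(a), $(\sigma^{*},\rho^{*})$ is a PBNE. If $G>0$, then by Lemma \ref{lem:saddle}(b) every PBNE satisfies (\ref{eq:share}), and so uses $\sigma^{*}$. A pooling strategy has $s_{m}=w_{\bar m}>\eps$, so it violates (\ref{eq:share}). This proves part 3 of Theorem \ref{thm:pool}.

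\subsection{Uniqueness of the Receiver's Strategy}

Only the last sentences of Theorems \ref{thm:pool} and \ref{thm:aggr} remain. Let $\rho$ be $R$'s strategy in any PBNE, and let $\sigma^{*}$ be the sender strategy constructed above for the given regime. By Lemma \ref{lem:saddle}(b), $\rho$ and $\sigma^{*}$ are best replies to each other.

If $w_{\bar j}<\eps$, then Lemma \ref{lem:thr} makes $\rho$ trust message $j$ after both values of $e$. So $R$ never errs against type $j$ when she sends $j$. Since $\sigma^{*}$ is a best reply and $w_{j}>0$, he never errs when she sends $\bar j$ either. This completes Theorem \ref{thm:pool}.

In the Middle regime with $G>0$, we have $0<\alpha<1$ and $\eps>0$. Thus each type uses both messages under $\sigma^{*}$, and all four pairs $(m,e)$ are on the path. Lemma \ref{lem:thr} makes $\rho$ trust when there is no alarm. Let $d_{m}$ be its probability of distrusting $m$ after an alarm. Type $m$ must be indifferent between her messages, so $\alpha d_{m}=1-\beta d_{\bar m}$ for $m=0,1$. Since $\alpha\neq\beta$, subtracting gives $d_{0}=d_{1}$, and then $d_{m}=1/(\alpha+\beta)$. Hence $\rho=\rho^{*}$, which completes Theorem \ref{thm:aggr}. \hfill$\blacksquare$

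\section{Truth-Induction and Utility Proofs\label{ap:cs}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:truth}]
Since $\Delta_{0}=\Delta_{1}$, we have $w_{\theta}=p(\theta)$. Let $G\geq0$. In the $j$-Heavy regime, pooling on $j$ gives $\tau=w_{j}\geq\bar\eps>1/2$. In the Middle regime, (\ref{eq:split}) gives $\tau=\bar\eps(t_{0}+t_{1})=\bar\eps$. The renaming of Lemma \ref{lem:flip} replaces $\tau$ by $1-\tau$, which gives the statements for $G\leq0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:value}]
The renaming does not change $L$, so let $G\geq0$. The PBNE of Appendix \ref{ap:main} has $L=w_{\bar j}$ if $w_{\bar j}\leq\eps$, and $L=\eps$ in the Middle regime. In both cases $L=\min\{w_{0},w_{1},\eps\}$, and by Lemma \ref{lem:saddle}(b) every PBNE has this value. By (\ref{eq:thr}), $\eps=\frac12(1-J/(1+|G|))$, which decreases in $J$ and increases in $|G|$. The claims about utility follow from (\ref{eq:UR}).
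\end{IEEEproof}

\end{document}
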